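# Ensemble estimation and variable selection without efficient component estimators

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider a fixed number of independent studies that share a finite-dimensional parameter and have separate, possibly infinite-dimensional, nuisance parameters. When every study attains its semiparametric information bound, pooling the individual data is known to give no asymptotic gain over an inverse-variance ensemble. We show that this principle does not depend on the bounds being attainable. We assume continuous differentiability in quadratic mean with respect to the common parameter, locally compact separable nuisance spaces, a root-$n$ consistent preliminary estimator, and consistent nuisance estimators with no required rate. Each study can then be reduced to one vector and one matrix. Their ensemble is asymptotically at least as concentrated, in every linear contrast, as any locally uniformly regular estimator computed from the pooled data. The same summaries have this property under countably many prespecified linear restrictions. When the unrestricted model admits a regular estimator, they give oracle variable selection without refitting. Two negative results mark the limits of the theory. Ensembles of regular component estimators can be arbitrarily inefficient, so the weight matrices cannot be required to have continuous limits. With a shared nuisance parameter, summaries of $n^\gamma$ bits can be arbitrarily inefficient, for any $\gamma<1/2$. Our construction is randomized and establishes existence; it is not a practical algorithm.

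*Some key words*: Individual participant data; Least squares approximation; Likelihood factorization; Meta-analysis; Oracle property; Semiparametric efficiency.

## 1. INTRODUCTION

Meta-analysis rests on the premise that a study can be replaced by an estimate and a precision matrix. Cox (2001) justified this reduction for factorizable parametric likelihoods. Lin & Zeng (2010), Liu et al. (2015) and Slud et al. (2018) gave conditions under which independent studies can be combined in this way with no asymptotic loss. A related premise is that restrictions on a parameter can be imposed on a quadratic approximation to the likelihood (Wang & Leng, 2007; Klaassen & Susyanto, 2019). Shin et al. (2020) joined the two ideas in a procedure for semiparametric regression, which they called ensemble estimation and variable selection.

The efficiency arguments in this literature have a common form. Each component is assumed to attain its information bound, for instance through a quadratic expansion of the profile likelihood (Murphy & van der Vaart, 2000). If the bounds add, the ensemble attains the bound of the full model. However, semiparametric bounds need not be attainable (Ritov & Bickel, 1990). They fail in problems as ordinary as adjustment for several continuous confounders under weak smoothness (Robins & Ritov, 1997; Robins et al., 2009). The argument then says nothing about the value of individual data. It leaves open whether information that no study can use alone becomes usable after pooling, or after some coefficients are known to be zero.

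We answer these questions for independent studies with separate nuisance parameters. Theorem 1 shows, under two weak assumptions, that one vector and one matrix from each study suffice to match every locally uniformly regular pooled estimator, with or without linear restrictions. Theorem 2 gives the corresponding oracle property. We assume no tangent space, least favourable submodel, entropy bound or nuisance convergence rate, and no study need have an efficient or even a regular estimator.

These conclusions cannot be reached by choosing good regular estimators within the studies. Theorem 3 gives two studies in which all regular estimators have arbitrarily large variance at some parameter value, although a regular pooled estimator has unit variance. Our summaries recover the difference because their precision may change abruptly with the sample size and the parameter. Theorem 4 shows that, when the nuisance parameter is shared, even summaries of polynomial size can fail.

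The main step converts an almost unbiased estimating function of the pooled data into estimating functions of the separate studies, with no loss of total information. It combines the projection of Hájek (1968) with a minimax theorem, and is modelled on the behaviour of Hellinger affinities between convex hulls under products (Le Cam, 1986, Ch. 16). Donoho & Liu (1991) and Polyanskiy & Wu (2021) used testing and duality to determine minimax risks up to constant factors, whereas here the constants must be preserved. The final comparison of distributions has the form of the spread inequality (Klaassen, 1989).

## 2. ENSEMBLE FRAMEWORK

### 2.1. *General Methodology*

There are $K$ independent studies, with $K$ fixed. Study $k$ supplies $n$ independent observations from $P^k_{\theta,\Lambda_k}$. Sample sizes in fixed rational proportions are covered by treating several records as one observation. The parameter $\xi=(\theta,\Lambda_1,\ldots,\Lambda_K)$ ranges over
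$$
\Xi=\Theta\times\mathcal L_1\times\cdots\times\mathcal L_K,
$$
where $\Theta\subset\mathbb R^p$ is open. This product form is what we mean by separate nuisance parameters. Estimators may be randomized throughout.

*Assumption* 1. Each $\mathcal L_k$ is a locally compact separable metric space, and $P^k_{\theta,\Lambda}$ has a density $f$ with respect to a $\sigma$-finite measure $\mu_k$. The map $\theta\mapsto f^{1/2}$ is Fréchet differentiable in $L_2(\mu_k)$, with derivative $\dot l^k_{\theta,\Lambda}f^{1/2}/2$. Both $f^{1/2}$ and this derivative are continuous in $(\theta,\Lambda)$ in $L_2(\mu_k)$.

*Assumption* 2. There are estimators $\tilde\theta_k$ and $\tilde\Lambda_k$ such that, under every convergent sequence $\xi_n\to\xi$, we have $n^{1/2}(\tilde\theta_k-\theta_n)=O_p(1)$ and $\tilde\Lambda_k\to\Lambda_k$ in probability.

The nuisance space may be, for example, a Hölder ball on a cube, of any positive exponent, with the uniform metric. If $\tilde\theta_k$ and $\tilde\Lambda_k$ use study $k$ alone, so does the summary constructed below, and each study reports once. It is also enough for one study, such as a randomized trial, to have a root-$n$ consistent estimator and pass it to the others. After rounding, we may suppose that the preliminary estimators take values in countable subsets of $\Theta$ and $\mathcal L_k$.

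A submodel is a set $\Xi_0=\{\xi\in\Xi:\theta\in\theta_*+\operatorname{range}(A)\}$, where $A$ has $q\ge1$ orthonormal columns. The full model is a special case.

*Definition* 1. An estimator $T$ is regular on a relatively open subset $O$ of $\Xi_0$ if there are laws $L_\xi$ such that $n^{1/2}(T-\theta_n)$ converges in distribution to $L_\xi$ under every sequence $\xi_n\in\Xi_0$ with $\xi_n\to\xi\in O$.

This is the uniform form of regularity (Bickel et al., 1993, § 2.2), which is stronger than regularity along parametric paths. It implies that $L_\xi$ is weakly continuous in $\xi$.

The summary of study $k$ depends on two tuning parameters, $\eta\in\{1/2,1/4,\ldots\}$ and an integer $B\ge2$. It is computed in three steps.

First, the preliminary estimators are calculated from the first $\lceil\eta n\rceil$ observations. Let $N_k$ be the closed ball of radius $\eta$ about $\tilde\Lambda_k$. The other observations are divided into $B$ blocks of size $m=\lfloor(n-\lceil\eta n\rceil)/B\rfloor$. For one block write $\Delta^k=m^{-1/2}\sum_i\dot l^k(z_i)$. Within an expectation, the score is evaluated at the parameter that defines the expectation.

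Second, estimating functions are selected. For a function $g$ of one block with $|g|\le1/\eta$, define
$$
c_k(g,s,x)=\inf_{\Lambda\in N_k}\left\{2E_{s,\Lambda}(g\,x^{\rm T}\Delta^k)-E_{s,\Lambda}(g^2)-B|E_{s,\Lambda}(g)|\right\},\qquad v_k(s,x)=\sup_g c_k(g,s,x). \tag{1}
$$
The first two terms are a variational form of the information in $g$ in direction $x$ (Godambe, 1960), and the third penalizes bias. Let $\mathcal X=\{x\in\eta\mathbb Z^p:|x|\le1/\eta\}$. For each $x\in\mathcal X$, choose $(g_x,s_x)$ to maximize $c_k(g,s,x)$ to within $\eta$, subject to $s\in\Theta$ and $n^{1/2}|s-\tilde\theta_k|\le1/\eta$. If the supremum is infinite, take $g_x=0$ and $s_x=\tilde\theta_k$.

Third, these functions are combined by the generalized method of moments (Hansen, 1982). Let $\tilde\Delta$ be the version of $\Delta^k$ that uses the score at $(\tilde\theta_k,\tilde\Lambda_k)$, with each coordinate of the score truncated at $\pm B$. Over the $B$ blocks, let $\bar g$ and $\hat\Sigma$ be the sample mean and covariance matrix of $(g_x)_{x\in\mathcal X}$. Let $\hat\beta$, with rows $\hat\beta_x^{\rm T}$, be the sample covariance of this vector with $\tilde\Delta$. With independent standard normal variables $\zeta_x$, put
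$$
y_x=B^{1/2}\{\bar g_x+m^{1/2}\hat\beta_x^{\rm T}(s_x-\tilde\theta_k)\}+\eta^{1/2}\zeta_x .
$$
The study reports
$$
\hat I_k=\hat\beta^{\rm T}(\hat\Sigma+\eta\,{\rm Id})^{-1}\hat\beta,\qquad
\hat\theta_k=\tilde\theta_k+(Bm)^{-1/2}\hat I_k^{+}\hat\beta^{\rm T}(\hat\Sigma+\eta\,{\rm Id})^{-1}y, \tag{2}
$$
where ${\rm Id}$ is the identity matrix and $+$ denotes the Moore–Penrose inverse.

The summaries are combined exactly as in Cox (2001) and Shin et al. (2020). Let
$$
Q(\theta)=\sum_{k=1}^K(\theta-\hat\theta_k)^{\rm T}\hat I_k(\theta-\hat\theta_k),\qquad \hat I=\sum_{k=1}^K\hat I_k .
$$
The ensemble estimator $\hat\theta_0$ for a submodel is the minimum-norm minimizer of $Q$ over $\theta_*+\operatorname{range}(A)$. Its variance estimator is $\hat V=A(A^{\rm T}\hat IA)^{+}A^{\rm T}$. For the full model we write $\hat\theta_F$.

### 2.2. *Additivity of Usable Information*

The following finite-sample inequality takes the place of additivity of efficient information matrices. Write $\Delta=\sum_k\Delta^k$.

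**PROPOSITION 1.** *Suppose that Assumption 1 holds. Let $G$ be a function of one block from each study, with $|G|\le1/\eta$. Suppose that, at $\theta=s$ and for all nuisance values in $N_1\times\cdots\times N_K$,*
$$
|E(G)|\le b,\qquad 2E(G\,x^{\rm T}\Delta)-E(G^2)\ge v .
$$
*Then $\sum_kv_k(s,x)\ge v-K(Bb+b^2)$.*

The reason is that a study can integrate the data of the other studies out of $G$ without knowing their nuisance parameters. Whatever values in the sets $N_k$ it uses, the resulting joint distribution belongs to the model, so the bias remains at most $b$. The minimax theorem ensures that these separate reductions together retain the information in $G$.

### 2.3. *Theoretical Properties*

All proofs are in the Supplementary Material.

**THEOREM 1 (ASYMPTOTIC EFFICIENCY).** *Suppose that Assumptions 1–2 hold, and fix a countable family of submodels. There are deterministic tuning sequences $\eta_n$ and $B_n$ with the following property. Let $\Xi_0$ be any member of the family, and let $T$ be any estimator based on the pooled data that is regular on an open set $O\subset\Xi_0$. Let $\xi_n\in\Xi_0$ converge to $\xi\in O$, let $Y\sim L_\xi$, and suppose that $A^{\rm T}a\ne0$. Then, under $\xi_n$,*

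(i) *$\hat V=O_p(1)$, and $n^{1/2}a^{\rm T}(\hat\theta_0-\theta_n)/(a^{\rm T}\hat Va)^{1/2}$ converges in distribution to $N(0,1)$;*

(ii) *for every $r>0$,*
$$
\liminf_{n\to\infty}{\rm pr}\{n^{1/2}|a^{\rm T}(\hat\theta_0-\theta_n)|\le r\}\ \ge\ {\rm pr}(|a^{\rm T}Y|\le r);
$$

(iii) *if $a^{\rm T}Y$ has finite variance, then $a^{\rm T}\hat Va\le{\rm var}(a^{\rm T}Y)+o_p(1)$.*

The summaries do not depend on $T$, $\xi$ or $a$, and the same summaries serve every submodel in the family. The competitor need not be asymptotically normal or linear. The matrices $\hat I_k$ need not converge, but by part (i) the usual Wald intervals remain valid. When all studies have regular estimators attaining their information bounds, the classical ensemble is one of the competitors.

For variable selection, let $\hat\theta_\lambda$ minimize the adaptive lasso criterion (Zou, 2006; Wang & Leng, 2007)
$$
Q(\theta)+\lambda_n\sum_{j=1}^p|\theta_j|/|\hat\theta_{Fj}| .
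$$

**THEOREM 2 (ORACLE PROPERTY).** *Suppose that Assumptions 1–2 hold and that some pooled estimator is regular on $\Xi$. Use the tuning sequences of Theorem 1 for the family of coordinate subspaces, and let $n^{1/2}\lambda_n\to0$ and $n\lambda_n\to\infty$. Suppose that the true $\theta$ has nonempty support $\mathcal A$, and let $\Xi_0$ be the submodel in which the other coordinates vanish. Then $\hat\theta_\lambda$ has support $\mathcal A$ with probability tending to one, and $n^{1/2}(\hat\theta_\lambda-\hat\theta_0)\to0$ in probability. Hence, at the true parameter, $\hat\theta_\lambda$ satisfies Theorem 1(ii) for every $T$ that is regular on $\Xi_0$.*

The oracle here knows the true support, has all the individual data, and may use any regular procedure. No return to the data is needed to match it.

Theorem 1 also has a consequence for dependent likelihood factors, whether or not they share a nuisance parameter.

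**COROLLARY 1.** *Suppose that a log likelihood is a sum $\sum_kl^k(\theta,\Lambda)$ of successive conditional log likelihoods. Suppose also that the enlarged model $\sum_kl^k(\theta^k,\Lambda)$, regarded as one study, satisfies Assumptions 1–2. Then minimizing its criterion $Q$ subject to $\theta^1=\cdots=\theta^K$ gives an estimator that satisfies Theorem 1 relative to every regular estimator in the original model.*

This is Theorem 1 for one study and the diagonal submodel. The summary in Corollary 1 uses the factors jointly, and its matrix need not be block diagonal.

## 3. LIMITS OF ENSEMBLE ESTIMATION

### 3.1. *Regular Component Estimators*

In the classical procedure each study reports a regular estimator and a consistent estimator of its asymptotic precision. Summaries of that kind cannot replace (2), either for combining studies or for imposing restrictions.

**THEOREM 3.** *For every $\varepsilon>0$ there are models satisfying Assumptions 1–2, with study-specific preliminary estimators, that have the following properties.*

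(i) *In the first, $K=2$, $p=1$, and a pooled estimator is regular on $\Xi$ with limit $N(0,1)$. At some parameter value, the limit law of every regular estimator based on a single study has $N(0,1/\varepsilon)$ as a convolution factor.*

(ii) *In the second, $K=1$, $p=2$, and an estimator of $\theta_1$ is regular on the submodel $\theta_2=0$ with limit $N(0,1)$. At some point of this submodel, every estimator that is regular on $\Xi$ with normal limits has asymptotic covariance matrix at least ${\rm Id}/\varepsilon$.*

In (i), any average of regular component estimators with convergent weights has asymptotic variance at least $1/(2\varepsilon)$. In (ii), imposing $\theta_2=0$ on the least squares approximation built from a regular normal estimator gives variance at least $1/\varepsilon$. In both cases Theorem 1 gives variance at most one.

### 3.2. *Shared Nuisance Parameters*

Proposition 1 of Shin et al. (2020) asserts additivity of efficient information under uncorrelatedness conditions, with a nuisance parameter common to the components. That assertion needs a further condition. Independent observations from $N(\theta+\Lambda,1)$ and $N(\theta-\Lambda,1)$ satisfy their Conditions 1–3, but the component efficient informations are zero and the full efficient information is two. Lin & Zeng (2010) discussed this kind of loss.

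A shared finite-dimensional nuisance parameter can be included in $\theta$, provided that Assumptions 1–2 continue to hold. In the infinite-dimensional case, much larger summaries may still be inadequate.

**THEOREM 4.** *For every $\varepsilon>0$ and $0<\gamma<1/2$, there are two independent studies with a shared nuisance parameter, each satisfying Assumptions 1–2 when considered alone, such that the following holds. A pooled estimator is regular, with normal limits of variance at most $3$. At some parameter value, every regular estimator that uses all of the second study and at most $n^\gamma$ bits from the first has a limit law with $N\{0,1/(2\varepsilon)\}$ as a convolution factor.*

The proof adapts the information argument of Hadar et al. (2019) for estimating a correlation under a communication constraint.

## 4. DISCUSSION

For independent studies with separate nuisance parameters, the adequacy of summary statistics follows from the product structure of the model and does not require attainable information bounds. A study must, however, be allowed to report the precision available at its own sample size and parameter value. That can be far greater than the precision of any regular estimator for the study.

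The optimization in (1) is infinite-dimensional, and the tuning sequences are not explicit. The comparison concerns linear contrasts and locally uniformly regular competitors, with $K$ and $p$ fixed, and Theorem 2 is not uniform over coefficients approaching zero. The two factors for prospective doubly-censored data in Shin et al. (2020) are dependent and share a baseline hazard, so our results do not justify summarizing them separately.

## SUPPLEMENTARY MATERIAL

We write $J^k=E(\dot l^k\dot l^{k{\rm T}})$ and $J=\sum_kJ^k$, dropping the superscript when only one study is involved. These matrices are continuous in $\xi$. The symbol $\zeta$ denotes an independent standard normal variable or vector, and $\Phi$ and $\phi$ are the standard normal distribution function and density. We use freely the fact that convergence along all convergent parameter sequences is uniform on compact sets.

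### S1. *Proof of Proposition 1*

For $\Lambda\in N_k$ and $\omega\in\{-1,1\}$, put
$$
d_k(g;\Lambda,\omega)=2E_{s,\Lambda}(g\,x^{\rm T}\Delta^k)-E_{s,\Lambda}(g^2)-\omega BE_{s,\Lambda}(g).
$$
The set $\{g:|g|\le1/\eta\}$ is convex and weak-star compact in $L_\infty(\mu_k^m)$. On this set $d_k$ is concave and upper semicontinuous, because $E(g^2)$ is the supremum of $2E(gu)-E(u^2)$ over bounded $u$. The minimax theorem of Fan (1953) therefore gives
$$
v_k(s,x)=\inf_{\pi_k}\sup_g\int d_k(g;\Lambda,\omega)\,d\pi_k,
$$
where $\pi_k$ ranges over finitely supported distributions on $N_k\times\{-1,1\}$.

Fix $\pi_1,\ldots,\pi_K$. Let $M_k$ be the corresponding mixture distribution of a block from study $k$, and let $M=M_1\times\cdots\times M_K$. Define $g_k$ by integrating $G$ with respect to $M_l$ for every $l\ne k$. Then $|g_k|\le1/\eta$. Since the hypothesis holds on a product set, $|E_{s,\Lambda}(g_k)|\le b$ for every $\Lambda\in N_k$. By Fubini's theorem,
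$$
\sum_k\int E(g_kx^{\rm T}\Delta^k)\,d\pi_k=\int E(Gx^{\rm T}\Delta)\,d(\pi_1\times\cdots\times\pi_K).
$$
Under $M$, the $g_k$ are conditional expectations of $G$ given independent variables. Hence $\sum_k{\rm var}_M(g_k)\le{\rm var}_M(G)$, and so $\sum_kE_M(g_k^2)\le E_M(G^2)+Kb^2$. It follows that
$$
\sum_k\int d_k(g_k;\Lambda,\omega)\,d\pi_k\ge v-Kb^2-KBb .
$$
Taking the infimum over the $\pi_k$ completes the proof. $\square$

### S2. *Local Expansions*

Let $[\cdot]_B$ denote coordinatewise truncation at $\pm B$, and put $e_B(\xi)=E_\xi|[\dot l_\xi]_B-\dot l_\xi|^2$. If $\xi_m$ and $\xi_m'$ both tend to $\xi$, Assumption 1 implies that $\dot l_{\xi_m'}\to\dot l_\xi$ in $P_\xi$-probability. Dominated convergence and the two $L_2$ continuity conditions then give
$$
E_{\xi_m}|[\dot l_{\xi_m'}]_B-\dot l_{\xi_m}|^2\to e_B(\xi). \tag{S1}
$$
In particular, $e_B$ is continuous. By Dini's theorem it decreases to zero uniformly on compact sets, so the squared scores are uniformly integrable there.

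**LEMMA 1.** *Consider one study, or all studies together. Let $\xi_m=(\theta_m,\Lambda_m)\to\xi$, and let $g_m$ be uniformly bounded functions of a block such that $(g_m,\Delta)$ converges in distribution to $(g,D)$ under $\xi_m$. Then $D\sim N(0,J)$. Put*
$$
\Gamma(h)=E\{g\exp(h^{\rm T}D-h^{\rm T}Jh/2)\}.
$$
*If $h_m\to h$, then at the parameter $(\theta_m+m^{-1/2}h_m,\Lambda_m)$,*
$$
E(g_m)\to\Gamma(h),\qquad E(g_m\Delta)\to\nabla\Gamma(h).
$$
*The first two derivatives of $\Gamma$ are bounded in terms of $\sup|g_m|$ and $\|J\|$.*

*Proof.* Let $f_m$ and $f_m'$ be the densities at the original and shifted parameters. Integrating the derivative in Assumption 1 along the segment between them gives
$$
m^{1/2}\{(f_m')^{1/2}-f_m^{1/2}\}-h^{\rm T}\dot l_{\xi_m}f_m^{1/2}/2\to0
$$
in $L_2$. The scores have mean zero and uniformly integrable squares. The Lindeberg theorem gives $D\sim N(0,J)$, and the standard expansion (van der Vaart, 2000, proof of Theorem 7.2) shows that the log likelihood ratio is $h^{\rm T}\Delta-h^{\rm T}Jh/2+o_p(1)$. The first limit follows from Le Cam's third lemma.

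Now take any subsequential limit $(g^*,D^*)$ at the shifted parameters, with the score evaluated there, and define $\Gamma^*$ from it. The first limit, applied at both base points, gives $\Gamma^*(u)=\Gamma(h+u)$. Since $\Delta$ is bounded in $L_2$, we obtain $E(g_m\Delta)\to E(g^*D^*)=\nabla\Gamma^*(0)=\nabla\Gamma(h)$. The bounds follow by differentiating the normal likelihood ratio. $\square$

### S3. *Behaviour of the Summaries*

Call a nonnegative quantity $e(\xi,n,B,\eta)$ negligible on $C$ if
$$
\lim_{\eta\to0}\ \limsup_{B\to\infty}\ \limsup_{n\to\infty}\ \sup_{\xi\in C}e(\xi,n,B,\eta)=0 .
$$
Put $S=n^{1/2}\sum_k\hat I_k(\hat\theta_k-\theta)$. A dyadic vector is one with dyadic rational coordinates; it belongs to $\mathcal X$ for all small $\eta$.

**LEMMA 2.** *The following are negligible on every compact $C\subset\Xi$:*

(a) *the bounded Lipschitz distance between the laws of $(\hat I,S)$ and $(\hat I,\hat I^{1/2}\zeta)$;*

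(b) *the probability that $\hat I\le J+{\rm Id}$ fails;*

(c) *for each dyadic $x$, the probability that $x^{\rm T}\hat Ix<\sum_kv_k(\theta,x)-3K\eta$.*

*Proof.* The preliminary estimators use $\lceil\eta n\rceil$ observations, so $(\eta n)^{1/2}(\tilde\theta_k-\theta)$ is asymptotically tight, uniformly on $C$. Thus, for some $\delta_n\to0$ depending on $\eta$, the event
$$
\mathcal E=\{n^{1/2}|\tilde\theta_k-\theta|\le1/\eta\ \text{ and }\ {\rm dist}(\tilde\Lambda_k,\Lambda_k)\le\delta_n\ \text{ for all }k\}
$$
fails with negligible probability. Condition on the preliminary estimators. All blocks are then independent. It suffices to obtain bounds along arbitrary sequences of parameters $\xi_n\in C$ and preliminary values in $\mathcal E$, and we may pass to subsequences.

Fix $\eta$, $B$ and one study. We may assume that, as $n\to\infty$,
$$
\xi_n\to\xi,\qquad m^{1/2}(s_x-\theta_n)\to h_x,\qquad v_k(\theta_n,x)\to v_x,
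$$
and that $\{(g_x)_x,\Delta^k,\tilde\Delta-E\tilde\Delta\}$ converges in distribution to $(g,D,D')$. Here $|h_x|\le2/(\eta B^{1/2})$, and $E|D'-D|^2\le e_B(\xi)$ by (S1) and Fatou's lemma. In the rest of this proof, order symbols refer to $B\to\infty$ and are uniform over all such limits, for fixed $\eta$ and $C$.

On $\mathcal E$, the value $\theta_n$ is among the candidates for $s_x$, and the true nuisance parameter is eventually in $N_k$. Also $v_k\ge0$, as $g=0$ is permitted. Therefore, at $s_x$ and the true nuisance parameter,
$$
2E(g_xx^{\rm T}\Delta^k)-E(g_x^2)-B|E(g_x)|\ge v_k(\theta_n,x)-\eta\ge-\eta .
$$
The first two terms together are at most $x^{\rm T}J^kx$, so this mean of $g_x$ is $O(B^{-1})$. Apply Lemma 1 to $g_x$ and $g_x^2$, and expand between $h_x$ and $0$. For the limiting variables, with $\beta_x=E(g_xD)$, this gives
$$
E(g_x)=-\beta_x^{\rm T}h_x+O(B^{-1}),\qquad
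2\beta_x^{\rm T}x-E(g_x^2)\ge v_x-\eta-O(B^{-1/2}). \tag{S2}
$$

The matrices $\hat I_k$ and $\hat\beta^{\rm T}$ have the same range. Hence (2) gives exactly
$$
(Bm)^{1/2}\hat I_k(\hat\theta_k-\theta_n)=\hat\beta^{\rm T}(\hat\Sigma+\eta\,{\rm Id})^{-1}R,
$$
where
$$
R_x=B^{1/2}\{\bar g_x+m^{1/2}\hat\beta_x^{\rm T}(s_x-\theta_n)\}+\eta^{1/2}\zeta_x .
$$
By the continuous mapping theorem, the limit in $n$ is obtained by computing these expressions from $B$ independent copies of $(g,D,D')$.

Let $\beta$ have rows $\beta_x^{\rm T}$, and let $\Sigma={\rm cov}(g)$. The vector $g$ is bounded and has fixed dimension, and $\sup_Ce_B\to0$. Chebyshev's inequality gives $\hat\beta=\beta+o_p(1)$ and $\hat\Sigma=\Sigma+o_p(1)$. Since $B^{1/2}h_x$ is bounded, (S2) yields
$$
R=B^{1/2}\{\bar g-E(g)\}+\eta^{1/2}\zeta+o_p(1).
$$
By the central limit theorem, the law of $R$ is within $o(1)$ of $N(0,\Sigma+\eta\,{\rm Id})$. Thus, with $I_k^\circ=\beta^{\rm T}(\Sigma+\eta\,{\rm Id})^{-1}\beta$, we have $\hat I_k=I_k^\circ+o_p(1)$, and the law of $(Bm)^{1/2}\hat I_k(\hat\theta_k-\theta_n)$ is within $o(1)$ of $N(0,I_k^\circ)$.

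For every $x\in\mathbb R^p$,
$$
x^{\rm T}I_k^\circ x=\sup_w\{2w^{\rm T}\beta x-w^{\rm T}(\Sigma+\eta\,{\rm Id})w\}.
$$
The Cauchy–Schwarz inequality bounds this by $x^{\rm T}J^kx$. For $x\in\mathcal X$, taking $w$ to be the unit vector indexed by $x$ bounds it below by $v_x-2\eta-O(B^{-1/2})$.

Summing over the conditionally independent studies proves (b) and (c). It also proves (a), because $n/(Bm)\to(1-\eta)^{-1}$ and the matrices $I_k^\circ$ are bounded uniformly in $\eta$. $\square$

### S4. *Choice of the Tuning Sequences*

For $\Xi$ and for each submodel in the family, fix a countable base of open sets with compact closures $C$. List the quantities (a) and (b) of Lemma 2 for each $C$. Add to the list every probability
$$
{\rm pr}_\xi(x^{\rm T}\hat Ix<v), \tag{S3}
$$
with $x$ dyadic and $v$ rational, together with every such $C$ on which it is negligible. The list is countable and does not refer to any competing estimator.

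For each $j$, choose $\eta$ small, then $B$ large, and then $n_j>n_{j-1}$, so that the first $j$ quantities are at most $1/j$ on their compact sets whenever $n\ge n_j$. Use this pair $(\eta,B)$ for $n_j\le n<n_{j+1}$. Every listed quantity then tends to zero uniformly on its compact set. These are the tuning sequences of Theorem 1.

**LEMMA 3.** *Let $O$ be open in a submodel from the family. Let $G_{m,\theta}$ be uniformly bounded, possibly randomized, functions of $m$ observations from each study. Suppose that, under every sequence $\xi_m$ converging within $O$,*
$$
E(G_{m,\theta_m})\to0,\qquad \liminf_m\{2E(G_{m,\theta_m}x^{\rm T}\Delta)-E(G_{m,\theta_m}^2)\}\ge v .
$$
*Then $x^{\rm T}\hat Ix\ge v-o_p(1)$ under every sequence converging within $O$.*

*Proof.* Taking conditional expectations given the data removes the randomization and preserves the hypotheses. Suppose first that $x$ is dyadic. Choose a basic neighbourhood of the limit point whose closure $C$ lies in $O$.

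For small fixed $\eta$, the points obtained from $C$ by moving each nuisance parameter by at most $2\eta$ lie in a compact subset of $O$. The hypotheses hold uniformly on that subset. With probability tending to one, uniformly on $C$, it contains $\{\theta\}\times N_1\times\cdots\times N_K$. For fixed $B$, Proposition 1 then gives $\sum_kv_k(\theta,x)\ge v-o(1)$ as $n\to\infty$.

By Lemma 2(c), ${\rm pr}_\xi(x^{\rm T}\hat Ix<v')$ is negligible on $C$ for every rational $v'<v$. It therefore appears in the list (S3), and tends to zero along the chosen tuning sequences.

For general $x$, take a nearby dyadic $x'$. On a compact neighbourhood, the expression in the hypothesis changes by $O(|x-x'|)$. By Lemma 2(b), so does $x^{\rm T}\hat Ix$, with probability tending to one. Let $x'\to x$. $\square$

Lemma 3 applies to every such $G$, including functions constructed from the ensemble estimator itself. This is used in Step 3 below.

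### S5. *Proof of Theorem 1*

All parameter sequences in this proof lie in $\Xi_0$, and $x\in\operatorname{range}(A)$.

*Step* 1: *estimating functions from estimators.* Let $W$ be an estimator of $a^{\rm T}\theta$ that is regular on an open set $O'\subset O$, with limit laws $F_\xi$. Let $w$ be bounded, with a bounded continuous derivative. At sample size $m$, define
$$
G_{m,\theta}=w\{m^{1/2}(W-a^{\rm T}\theta)\}-\int w\,dF_{(\theta,\tilde\Lambda_1,\ldots,\tilde\Lambda_K)}, \tag{S4}
$$
replacing the integral by zero if its index is outside $O'$.

Let $\xi_m\to\xi\in O'$. By Assumption 2 and continuity of $F_\xi$, the integral converges in probability to $\int w\,dF_\xi$. If the true parameter is shifted from $\theta_m$ to $\theta_m+m^{-1/2}tx$, the mean of $G_{m,\theta_m}$ therefore tends to
$$
\int\{w(z+ta^{\rm T}x)-w(z)\}\,dF_\xi(z).
$$
Differentiating at $t=0$ and applying Lemma 1 along subsequences, we obtain under $\xi_m$ that
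$$
E(G_{m,\theta_m})\to0,\qquad E(G_{m,\theta_m}x^{\rm T}\Delta)\to a^{\rm T}x\int w'\,dF_\xi .
$$
Call $\int w'\,dF_\xi$ the slope of $G$. Slopes are additive over linear combinations of such functions.

Suppose that a combination has slope at least $b>0$ and limiting second moment at most $b^2\sigma^2$ throughout an open set. Multiply it by $a^{\rm T}x/(b\sigma^2)$ and apply Lemma 3. Under every sequence converging in that set,
$$
x^{\rm T}\hat Ix\ge(a^{\rm T}x)^2/\sigma^2-o_p(1). \tag{S5}
$$
Because $\hat I=O_p(1)$, a finite-net argument makes (S5) uniform over bounded sets of $x$.

*Step* 2: *nonsingularity and normality.* Take $W=a^{\rm T}T$ and $w=\Phi$. The slope is positive and continuous in $\xi$, and $|G|\le1$. Apply (S5) with $a$ equal to each column of $A$, and average. Each point of $O$ then has a neighbourhood, and a constant $b>0$, for which the smallest eigenvalue of $A^{\rm T}\hat IA$ is at least $b^2/q-o_p(1)$.

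Hence $\hat V=O_p(1)$. With probability tending to one, $n^{1/2}(\hat\theta_0-\theta_n)=\hat VS$ and $\hat V\hat I\hat V=\hat V$. By Lemma 2(a),
$$
\text{the laws of }\{\hat V,\ n^{1/2}(\hat\theta_0-\theta_n)\}\text{ and }(\hat V,\ \hat V^{1/2}\zeta)\text{ have the same subsequential limits.} \tag{S6}
$$
If $A^{\rm T}a\ne0$, Lemma 2(b) bounds $a^{\rm T}\hat Va$ below by a positive constant with probability tending to one. This proves (i).

*Step* 3: *comparison with $T$.* Fix $\xi\in O$ and $a$. Call $\sigma>0$ attained if $\xi$ has a neighbourhood $O'\subset O$ such that $a^{\rm T}\hat Va\le\sigma^2+o_p(1)$ under every sequence converging within $O'$. By Step 2, attained values exist and their infimum $\sigma_0$ is positive.

Let $\sigma$ be attained. By (S6),
$$
W=a^{\rm T}\hat\theta_0+n^{-1/2}\{\max(\sigma^2-a^{\rm T}\hat Va,0)\}^{1/2}\zeta
$$
is regular on $O'$ with limit $N(0,\sigma^2)$. Let $w_0$ be smooth, bounded and odd, with $0\le w_0'\le1$ and $w_0(z)=z$ on $[-c,c]$. Let $G^0$ be the function (S4) formed from $W$ and $w_0$.

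Let $w$ be smooth and increasing, with values in $(0,1)$ and bounded derivative. Let $G^1$ be the function (S4) formed from $a^{\rm T}T$ and $w$. At $\xi$, put
$$
u=E\{w(a^{\rm T}Y)\},\qquad\tau=E\{w'(a^{\rm T}Y)\},\qquad\iota(u)=\phi\{\Phi^{-1}(u)\}.
$$

The joint law of $W$ and $T$ need not converge, but their covariance after transformation can be bounded from the marginal laws. If $Z$ is standard normal and $H\in[0,1]$ has mean $u$, the Neyman–Pearson lemma and the oddness of $w_0$ give, for any joint law,
$$
E\{w_0(\sigma Z)H\}\le E[w_0(\sigma Z)1\{Z>|\Phi^{-1}(u)|\}]\le\sigma\iota(u).
$$
For $\kappa>0$, every limiting second moment of $G^0+\kappa G^1$ at $\xi$ is therefore at most $\sigma^2+2\kappa\sigma\iota(u)+\kappa^2/4$. Its slope is $E\{w_0'(\sigma Z)\}+\kappa\tau$, which tends to $1+\kappa\tau$ as $c\to\infty$. The same formulae hold at neighbouring points, and $u$ and $\tau$ vary continuously. Thus (S5) holds on a neighbourhood of $\xi$ with $\sigma$ replaced by any $\sigma_1>0$ satisfying
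$$
\sigma_1^2>\frac{\sigma^2+2\kappa\sigma\iota(u)+\kappa^2/4}{(1+\kappa\tau)^2}.
$$
Taking $x=\hat Va=O_p(1)$ in (S5) gives $a^{\rm T}\hat Va\ge(a^{\rm T}\hat Va)^2/\sigma_1^2-o_p(1)$. Hence $\sigma_1$ is attained.

Letting $\sigma\downarrow\sigma_0$, we conclude that
$$
\sigma_0^2(1+\kappa\tau)^2\le\sigma_0^2+2\kappa\sigma_0\iota(u)+\kappa^2/4\qquad(\kappa>0).
$$
Subtract $\sigma_0^2$, divide by $\kappa$, and let $\kappa\downarrow0$. This gives
$$
\sigma_0\tau\le\iota(u). \tag{S7}
$$

Let $F_\delta$ be the distribution function of $a^{\rm T}Y+\delta\zeta$, and take $w(z)=\Phi\{(z-t)/\delta\}$. Then $u=1-F_\delta(t)$ and $\tau=F_\delta'(t)$. By (S7), the derivative of $\Phi^{-1}\circ F_\delta$ is at most $1/\sigma_0$. Consequently $F_\delta$ gives mass at most $2\Phi(r/\sigma_0)-1$ to any interval of length $2r$. Letting $\delta\downarrow0$ and using continuity of this bound in $r$,
$$
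{\rm pr}(|a^{\rm T}Y-t|\le r)\le2\Phi(r/\sigma_0)-1\qquad(t\in\mathbb R,\ r>0). \tag{S8}
$$

Under $\xi_n\to\xi$ we have $a^{\rm T}\hat Va\le\sigma_0^2+o_p(1)$. By (S6), the left-hand side of (ii) is at least $2\Phi(r/\sigma_0)-1$, so (S8) with $t=0$ proves (ii). Taking $t=E(a^{\rm T}Y)$ and integrating the tail probabilities gives ${\rm var}(a^{\rm T}Y)\ge\sigma_0^2$, which proves (iii). $\square$

### S6. *Proof of Theorem 2*

The argument is that of Wang & Leng (2007), except that $\hat I$ need not converge. By Lemma 2(b) and Step 2 for the full model, $\hat I$, $\hat I^{-1}$ and $n^{1/2}(\hat\theta_F-\theta)$ are $O_p(1)$. Up to a constant, $Q(t)=(t-\hat\theta_F)^{\rm T}\hat I(t-\hat\theta_F)$. Hence $\hat\theta_0-\theta=O_p(n^{-1/2})$.

Let $\check\theta$ minimize the penalized criterion among vectors supported on $\mathcal A$. The weights $1/|\hat\theta_{Fj}|$ are $O_p(1)$ for $j\in\mathcal A$, so
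$$
\check\theta-\hat\theta_0=O_p(\lambda_n)=o_p(n^{-1/2}).
$$
In particular, $\check\theta$ has support $\mathcal A$ with probability tending to one, and $\nabla Q(\check\theta)=O_p(n^{-1/2})$. For $j\notin\mathcal A$,
$$
n^{1/2}\lambda_n/|\hat\theta_{Fj}|=n\lambda_n/|n^{1/2}\hat\theta_{Fj}|\to\infty
$$
in probability. Thus $\check\theta$ satisfies the subgradient conditions of the unrestricted penalized problem with probability tending to one. Strict convexity gives $\hat\theta_\lambda=\check\theta$ on that event. $\square$

### S7. *Proof of Theorem 3*

In the remaining examples, every observation includes an independent coordinate $X'\sim N(\theta,{\rm Id}/\varepsilon)$, whose mean supplies $\tilde\theta_k$. We use the following consequence of Hájek's convolution theorem (van der Vaart, 2000, Theorem 8.8).

Let $T$ be regular near $\xi$. Suppose that, for every $h$, there are priors with supports shrinking to $\xi$ on which the common parameter equals $\theta+n^{-1/2}h$. Suppose that, along a subsequence not depending on $h$, the law of the data available to $T$ is within $o(1)$ in total variation of its law in an experiment where $h$ enters only through the mean of the $X'$. In that normal shift experiment, $n^{1/2}(T-\theta)-h$ has limit $L_\xi$ for every $h$. Hence the limit law of the average of the available $X'$ is a convolution factor of $L_\xi$.

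For (i), an observation in either study is $(X',X,U)$, with independent coordinates. Here $X\sim N(\theta+\Lambda,1)$, and $U$ equals $\Lambda$ with probability $\Lambda^4$ and is zero otherwise. Let
$$
r_j=2^{11^j},\qquad\mathcal D_j=\{i/r_j^2:i\in\mathbb Z,\ 1\le|i|\le r_j\}\qquad(j\ge1).
$$
Let $\mathcal L_1$ consist of zero and the sets $\mathcal D_j$ with $j$ odd, and define $\mathcal L_2$ similarly with $j$ even. Both are countable compact sets. Let $\tilde\Lambda_k$ be the nonzero value of $U$ if one is observed, and zero otherwise. Assumptions 1–2 hold.

The set $\mathcal D_j$ contains an element with absolute value in $[n^{-1},n^{-1/5}]$ only if $r_j\le n\le r_j^{10}$. These ranges of $n$ are disjoint. For each $n$ we can therefore select a study whose nuisance space contains no such element, and use $\bar X-\tilde\Lambda$ from that study. If $|\Lambda|<n^{-1}$, then $|\tilde\Lambda-\Lambda|<n^{-1}$. If $|\Lambda|>n^{-1/5}$, then $\tilde\Lambda=\Lambda$ except with probability at most $\exp(-n^{1/5})$. This pooled estimator is regular with limit $N(0,1)$.

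Now consider study $k$ alone at $\Lambda=0$, along $n=r_j^3$ with $j$ of the appropriate parity. For every $h$ there is $\Lambda_n\in\mathcal L_k$ with $\Lambda_n=-n^{-1/2}h+o(n^{-1/2})$. At $(\theta+n^{-1/2}h,\Lambda_n)$, the mean of $X$ is $\theta+o(n^{-1/2})$, and all values of $U$ vanish with probability tending to one. The convolution argument gives the factor $N(0,1/\varepsilon)$.

For (ii), keep the same form for $U$, take $\mathcal L_1=\{0\}\cup\{\pm1/i:i\ge1\}$, and let $X\sim N(\theta_1+\theta_2\Lambda,1)$. On the submodel $\theta_2=0$, the estimator $\bar X$ is regular with limit $N(0,1)$.

At a point with $\theta_2\ne0$ and $\Lambda=0$, the effect on $X$ of any shift $n^{-1/2}h$ is cancelled, up to $o(n^{-1/2})$, by choosing $\Lambda_n=-n^{-1/2}h_1/\theta_2+o(n^{-1/2})$ in $\mathcal L_1$. Again all values of $U$ vanish with probability tending to one. A regular normal estimator thus has covariance matrix at least ${\rm Id}/\varepsilon$ at these points. Its limit law is continuous, so the same bound holds at $\theta_2=0$, $\Lambda=0$. $\square$

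### S8. *Proof of Theorem 4*

Choose $1/4<\alpha<(1-\gamma)/2$. The shared nuisance parameter is a pair $(\lambda,\nu)$ of sequences in the compact ellipsoid $\{z\in\ell_2:\sum_jj^{2\alpha}z_j^2\le1\}$. Besides $X'$, the first study observes $U_j\sim N(\lambda_j,1)$ for $j\ge1$. The second observes its own $X'$, together with $V_j\sim N(\nu_j,1)$ for $j\ge1$ and
$$
X\sim N\Big(\theta+\sum_j\lambda_j\nu_j,\ 1\Big).
$$
All coordinates are independent. Considered alone, the studies satisfy Assumptions 1–2 with nuisance parameters $\lambda$ and $(\nu,\sum_j\lambda_j\nu_j)$, respectively. These are consistently estimated from truncated sequences of sample means and $\bar X-\bar X'$.

For the pooled estimator take $\bar X-\sum_{j\le r}\bar U_j\bar V_j$, with $r=\lfloor n/\log n\rfloor$. Its bias is at most $r^{-2\alpha}=o(n^{-1/2})$. The term involving products of errors has variance $r/n^2=o(n^{-1})$. The remaining term is normal. The estimator is therefore regular with limit $N(0,1+\|\lambda\|^2+\|\nu\|^2)$, whose variance is at most $3$.

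For the lower bound, work at $\lambda=\nu=0$ and let $d=\lceil n^{1/2}\rceil$. For $j\le d$ set
$$
\lambda_j=d^{-1/2-\alpha}\omega_j,\qquad\nu_j=d^{-1/2-\alpha}\omega_j',
$$
and set the other coordinates to zero. The pairs $(\omega_j,\omega_j')$ are independent pairs of symmetric signs with correlation $\rho=-hn^{-1/2}d^{2\alpha}$. For large $n$, this defines a prior on the nuisance space whose support shrinks to zero.

Under this prior, $\sum_j\lambda_j\nu_j$ has mean $-n^{-1/2}h$ and standard deviation at most $d^{-1/2-2\alpha}=o(n^{-1/2})$. At $\theta+n^{-1/2}h$, replacing the mean of $X$ by $\theta$ therefore changes the joint law by $o(1)$ in total variation. Make this replacement.

Condition on all the $X'$ and on any shared randomization. Let $M$ be the message from the first study. Then $M$ and $\omega'$ are conditionally independent given $\omega$. For independent symmetric signs passed through a binary symmetric channel with correlation $\rho$, the strong data-processing inequality (Ahlswede & Gács, 1976; see also Hadar et al., 2019) states that mutual information satisfies $\mathcal I(M;\omega')\le\rho^2\mathcal I(M;\omega)$. Hence
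$$
\mathcal I(M;\omega')=O(\rho^2n^\gamma)=O(n^{2\alpha-1+\gamma})\to0 .
$$
By Pinsker's inequality, $(M,\omega')$ is within $o(1)$ in total variation of having independent coordinates. The conditional marginal laws of these coordinates do not depend on $h$, and the $V_j$ are generated from $\omega'$ with independent noise. Up to $o(1)$, therefore, $h$ enters the available data only through the mean of the $2n$ observations $X'$. The convolution argument of § S7 gives the factor $N\{0,1/(2\varepsilon)\}$. $\square$
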